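# A SCALING INEQUALITY FOR SELF-NORMALIZED EMPIRICAL PROCESSES: CONCENTRATION, MODERATE AND LARGE DEVIATIONS WITHOUT MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the supremum $\mathcal W_n$ of a self-normalized empirical process built on i.i.d. observations. With no moment, envelope or entropy assumption, we bound the tail of $\mathcal W_n$ by a power of the tail of the same statistic on a smaller sample. If $\sqrt n\,\mathcal W_n$ is tight, we show that it is uniformly sub-Gaussian, and that its limiting tail exponent bounds its moderate deviations and its iterated logarithm constant. For every class, the upper large deviations rate exists and is continuous on $(0,1)$. Under Rademacher conditions on the truncated functions, a reverse inequality identifies this rate and, when $\sqrt n\,\mathcal W_n$ converges in law, turns the preceding bounds into equalities. Applications include normalized Donsker classes and weak\* compact sets of nondegenerate functionals in strict domains of attraction on separable Banach spaces.

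*AMS 2020 subject classifications.* Primary 60E15, 60F10; secondary 60B12, 60F15.

*Key words and phrases.* Self-normalized sums, empirical processes, sub-Gaussian tails, moderate deviations, large deviations, law of the iterated logarithm.

## 1. Introduction and main results.

Let $X,X_1,X_2,\dots$ be independent observations with common law $P$ on a measurable space $\mathbb X$, and let $\mathcal F$ be a nonempty class of real measurable functions on $\mathbb X$. No integrability is required of these functions. Write $S_n(f)=\sum_{i\le n}f(X_i)$ and $P_n=S_n/n$. With $0/0=0$, put

$$W_n(f)=\frac{P_n(f)}{\sqrt{P_n(f^2)}},\qquad \mathcal W_n=\sup_{f\in\mathcal F}\max(W_n(f),0),\qquad Z_n=\sqrt n\,\mathcal W_n. \tag{1.1}$$

Thus $0\le \mathcal W_n\le1$. We assume that these suprema are measurable, and we set $\mathcal W_n^*=\sup_{j\ge n}\mathcal W_j$.

For a single function, weak information on a self-normalized sum yields exponential estimates. Giné, Götze and Mason [7] proved that stochastic boundedness implies uniformly sub-Gaussian tails; see [15] for a related result on triangular arrays. Giné and Mason [9] obtained a bounded law of the iterated logarithm under the same hypothesis. Shao [20] found the moderate deviations in normal and stable domains of attraction, where the exponent is that of the tail of the limit law described in [16]. He also found the large deviations without moments. Exact iterated logarithm constants are given in [10, 20]. Extensions to finite dimension and to the centered Feller class are due to Dembo and Shao [4, 5] and to Jing, Shao and Zhou [11].

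Bercu, Gassiat and Rio [1] took up these questions for infinite classes. Their concentration inequality concerns countable classes such that

$$\begin{gathered}Pf=0\ \text{ and }\ Pf^2=1\ \text{ on }\mathcal F,\qquad \mathcal F\text{ has finite }L^2(P)\text{ bracketing numbers},\\ E:=\sup_n\mathbb E\sup_{f\in\mathcal F}\big(\sqrt nP_n(f)\big)_+<\infty .\end{gathered} \tag{1.2}$$

Their moderate deviations theorem needs an additional sign condition on the brackets, and their large deviations theorem treats a one-parameter exponential model. Other inequalities for normalized empirical processes rely on a symmetrized variance [18], on envelopes [8], or on combinatorial dimension [19].

We show that the passage from weak to exponential estimates needs no structure on the class at all. Our first result extends the theorem of Giné, Götze and Mason to every class.

**THEOREM 1.1.** *Let $M>0$ and $q\in(0,1]$. If $\mathbb P(Z_m\le M)\ge q$ for every $m\le n$, then, for any $x>0$,*

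$$\mathbb P\big(\sqrt n\,\mathcal W_n^*>x\big)\le 3\exp\Big(-\frac{q^2x^2}{136(1+M^2)}\Big). \tag{1.3}$$

Hence there is a dichotomy: either $\sup_n\mathbb E\exp(cZ_n^2)<\infty$ for some $c>0$, or a subsequence of $(Z_n)$ tends to infinity in probability. Example 2.2 shows that the dependence on $M$ in (1.3) has the right order.

Sharp exponents come from the following scaling inequality, which is our main tool.

**THEOREM 1.2.** *For any $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that, if $w>0$, $mw^2\ge C_\varepsilon$ and $n\ge C_\varepsilon m$, then*

$$\mathbb P(\mathcal W_n^*>w)\le\Big[C_\varepsilon\,\mathbb P\big(\mathcal W_m>(1-\varepsilon)w\big)^{1-\varepsilon}\Big]^{n/m}. \tag{1.4}$$

To reverse this inequality, introduce the cone $\mathcal U=\{tf:t>0,\ f\in\mathcal F\}$ and the function $\psi(s)=2s-s^2$. Optimizing over $t$, as in Shao [20], gives

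$$Z_n^2=\sup_{u\in\mathcal U}S_n(\psi(u)). \tag{1.5}$$

Let $\chi(s)=\max(-1,\min(s,1))$, and let $(e_i)$ be independent symmetric signs, independent of the sample. Define

$$R_n(x)=\mathbb E\sup\Big\{\Big|\sum_{i\le n}e_i\chi(u(X_i))\Big|:\ u\in\mathcal U,\ nP(\chi(u)^2)\le x^2\Big\}.$$

This quantity involves only bounded functions. Whenever it appears, $\mathcal F$ is taken to be countable. A class with a countable pointwise dense subclass is replaced by that subclass, which does not change $\mathcal W_n$.

**THEOREM 1.3.** *For any $\varepsilon\in(0,1)$ there is a constant $A$, depending only on $\varepsilon$, with the following property. If $x\ge A$ and $R_n(Ax)\le x^2/A$, then some nonrandom $u\in\mathcal U$ satisfies*

$$\mathbb P(Z_n>x)\le e^{\varepsilon x^2}\,\mathbb P\big(S_n(\psi(u))\ge(1-\varepsilon)x^2\big)+e^{-x^2/\varepsilon}. \tag{1.6}$$

Up to the displayed errors, a single function therefore accounts for the deviation of the supremum. Since $S_n(\psi(u))$ is an ordinary sum, (1.5) and (1.6) give, for every $k\ge1$,

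$$\mathbb P\big(Z_{kn}^2\ge(1-\varepsilon)kx^2\big)\ge\Big[e^{-\varepsilon x^2}\big(\mathbb P(Z_n>x)-e^{-x^2/\varepsilon}\big)_+\Big]^k .$$

Together, the two scaling inequalities allow moderate deviations to be read from the limit law.

**THEOREM 1.4.** *Assume that $(Z_n)$ is tight.*

(i) *The limit*

$$\beta=-\lim_{x\to\infty}\frac1{x^2}\log\limsup_{n\to\infty}\mathbb P(Z_n>x)$$

*exists in $(0,\infty]$. For any $b\in(0,\beta)$ there is $\theta>0$ such that*

$$\mathbb P\big(\sqrt n\,\mathcal W_n^*>x\big)\le e^{-bx^2}\qquad\text{whenever }1/\theta\le x\le\theta\sqrt n. \tag{1.7}$$

*Moreover, $\limsup_n Z_n/\sqrt{\log\log n}\le\beta^{-1/2}$ almost surely.*

(ii) *Assume in addition that $Z_n$ converges in law and that*

$$\lim_{x\to\infty}\limsup_{n\to\infty}R_n(x)/x^2=0. \tag{1.8}$$

*Then, for any sequence $x_n\to\infty$ with $x_n=o(\sqrt n)$,*

$$\lim_{n\to\infty}\frac1{x_n^2}\log\mathbb P(Z_n>x_n)=-\beta,\qquad \limsup_{n\to\infty}\frac{Z_n}{\sqrt{\log\log n}}=\frac1{\sqrt\beta}\quad\text{a.s.} \tag{1.9}$$

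By the definition of $\beta$, inequality (1.7) fails for $b>\beta$. Part (i) thus gives the exact threshold for every tight class. Convergence in law alone does not imply (1.9); see Example 3.2.

**COROLLARY 1.5.** *The sequence $(Z_n)$ is tight and (1.9) holds in each of the following cases. In the first two, $\beta=1/2$.*

(a) *The class is countable, and $\sqrt nW_n$ converges in law in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with unit variances. This includes every countable $P$-Donsker class with $Pf=0$ and $Pf^2=1$.*

(b) *The class is countable and satisfies (1.2).*

(c) *The class lies in a finite-dimensional vector space, and $Z_n$ converges in law.*

(d) *The space $\mathbb X$ is a separable Banach space, and $(X_1+\dots+X_n)/b_n$ converges in law to $Y$ for some $b_n>0$. The class $\mathcal F$ is a weak\* compact subset of the dual, and no $f(Y)$, $f\in\mathcal F$, is almost surely constant.*

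For ordinary sums in Banach spaces, the central limit theorem implies neither moderate deviations nor the law of the iterated logarithm [13, 14]. By (a), it implies both for the self-normalized supremum. Case (b) removes the sign condition from [1, Theorem 1.2]. Case (d) carries the normal and stable theorems of Shao to infinite dimension.

Finally, we turn to large deviations. For $0<w<1$, set

$$I_f(w)=\inf_{t>0}\ \sup_{\lambda\ge0}\big\{\lambda w^2-\log Pe^{\lambda\psi(tf)}\big\}.$$

When $P(f=0)=0$, this is the rate function of [20].

**THEOREM 1.6.** *For every $P$, every $\mathcal F$ and every $w\in(0,1)$, the limit*

$$J(w)=-\lim_{n\to\infty}\frac1n\log\mathbb P(\mathcal W_n\ge w)$$

*exists, and $J:(0,1)\to[0,\infty]$ is continuous. If $R_n(\infty)=o(n)$, then $J=\inf_{f\in\mathcal F}I_f$ on $(0,1)$.*

The last condition holds, for any $P$, for every countable class of monotone or convex functions of one real statistic. It covers the model of [1], with no restriction on the parameter within the natural parameter space and no continuity assumption on the law. On the other hand, the identity $J=\inf_fI_f$ can fail under (1.2); see Example 2.2.

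Theorems 1.1 and 1.2 are proved in Section 2 by random rearrangement of the sample. Passing from a large sample to its independent parts recalls the argument of Bollobás and Thomason [2] for monotone properties, and counting exceptional blocks is familiar from median-of-means estimation [17]. The new point is that the normalization itself supplies the second moment needed to show that most blocks inherit a deviation. Sections 3 and 4 treat moderate and large deviations. Theorem 1.3 is proved in Appendix A, where we follow Ledoux [13] and Wu [23] in combining a finite net with concentration.

## 2. Concentration inequalities.

We begin with a lemma that transfers a statement on deterministic samples to a maximal inequality. Its proof is the usual last-passage argument for reversed martingales.

**LEMMA 2.1.** *Let $D\subset\mathbb X^n$ be measurable and let $w,\pi>0$. Assume that, for every $j\ge n$ and every $(z_1,\dots,z_j)$ at which $\mathcal W_j>w$, a uniform permutation $\sigma$ of $\{1,\dots,j\}$ satisfies $(z_{\sigma(1)},\dots,z_{\sigma(n)})\in D$ with probability at least $\pi$. Then*

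$$\mathbb P(\mathcal W_n^*>w)\le P^{\otimes n}(D)/\pi.$$

**PROOF.** Fix $N\ge n$. For $n\le j\le N$, the events

$$E_j=\{\mathcal W_j>w,\ \mathcal W_i\le w\text{ for }j<i\le N\}$$

are disjoint, and $E_j$ is invariant under permutations of $X_1,\dots,X_j$. Averaging over these permutations gives

$$\mathbb P\big(E_j,\ (X_1,\dots,X_n)\in D\big)\ge\pi\,\mathbb P(E_j).$$

Sum over $j$ and let $N\to\infty$. $\square$

In the next two proofs, the first $km$ positions are divided into $k$ consecutive blocks of length $m$. If $\mathcal W_j>w$ at $(z_1,\dots,z_j)$, choose $f$ with $W_j(f)>w$. A positive multiple $(a_i)$ of $(f(z_i))$ then satisfies

$$\sum_{i\le j}a_i>jw,\qquad \sum_{i\le j}a_i^2=j. \tag{2.1}$$

Recall that the average of $m$ values drawn without replacement from a finite population has variance at most $1/m$ times the mean square of the population.

**PROOF OF THEOREM 1.1.** Put $w=x/\sqrt n$. We may assume that $w<1$. Let

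$$m=\Big\lceil\frac{16(1+M^2)}{qw^2}\Big\rceil\le\frac{17(1+M^2)}{qw^2},\qquad k=\lfloor n/m\rfloor .$$

Since $k\ge n/m-1$, it suffices to prove that

$$\mathbb P(\mathcal W_n^*>w)\le2e^{-qk/8}. \tag{2.2}$$

This is trivial if $k=0$, so suppose that $m\le n$. Call a block *low* if the statistic $Z_m$ computed on it is at most $M$. Let $D$ be the event that at most $qk/2$ blocks are low. Under $P^{\otimes n}$, the blocks are independent and each is low with probability at least $q$. Chernoff's bound gives $P^{\otimes n}(D)\le e^{-qk/8}$.

Now permute at random a sample satisfying (2.1). Let $S$ and $V^2$ be the sum and the sum of squares of the $a_i$ falling in a given block. The inequalities of Chebyshev and Markov yield

$$\mathbb P\Big(S\le\frac{mw}2\Big)\le\frac4{mw^2},\qquad \mathbb P\Big(V\ge\frac{mw}{2M}\Big)\le\frac{4M^2}{mw^2}.$$

Outside these two events, $S/V>M$. Each block is therefore low with probability at most $q/4$. By Markov's inequality, $D$ occurs with probability at least $1/2$, and Lemma 2.1 gives (2.2). $\square$

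**PROOF OF THEOREM 1.2.** Put $\eta=\varepsilon/6$ and $C_\varepsilon=4(2/\eta)^{1/\eta^3}$, so that $C_\varepsilon\ge\eta^{-5}$. Again we may assume that $w<1$. Let

$$k=\lfloor(1-\eta)n/m\rfloor\ge(1-2\eta)n/m,\qquad p=\mathbb P\big(\mathcal W_m>(1-\varepsilon)w\big).$$

Call a block *good* if $\mathcal W_m>(1-\varepsilon)w$ on it. Let $D$ be the event that at least $(1-4\eta)k$ blocks are good. Then

$$P^{\otimes n}(D)\le2^kp^{(1-4\eta)k}\le\big(2p^{1-\varepsilon}\big)^{n/m}. \tag{2.3}$$

Consider a sample satisfying (2.1). Call an index $i$ *large* if $a_i^2>\eta^3m$, and let $l$ be the number of large indices. Since $m\ge mw^2\ge\eta^{-5}$,

$$l\le\frac j{\eta^3m}\le\eta^2j,\qquad \sum_{i\text{ large}}|a_i|\le\frac j{\sqrt{\eta^3m}}\le\eta jw. \tag{2.4}$$

Let $H$ be the event that the random permutation puts no large index in the first $km$ positions. Using $1-rs\ge(1-r)^s$ for $r,s\in(0,1]$, we obtain

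$$\mathbb P(H)=\prod_{i=0}^{l-1}\Big(1-\frac{km}{j-i}\Big)\ge\Big(1-\frac n{(1+\eta)j}\Big)^l\ge\Big(\frac\eta2\Big)^{ln/j}\ge\Big(\frac\eta2\Big)^{n/(\eta^3m)}. \tag{2.5}$$

Given $H$, each block is a uniform sample without replacement from the $j-l$ remaining indices. Put $\gamma=j/(j-l)\ge1$. By (2.1) and (2.4), the corresponding $a_i$ have mean at least $(1-\eta)\gamma w$, mean square at most $\gamma$, and mean fourth power at most $\eta^3m\gamma$. With $S$ and $V$ as before, Chebyshev's inequality gives

$$\mathbb P\big(S\le(1-2\eta)\gamma mw\mid H\big)\le\frac1{\eta^2mw^2}\le\eta,\qquad \mathbb P\big(V^2\ge(1+\eta)\gamma m\mid H\big)\le\eta .$$

Outside these two events,

$$\frac S{V\sqrt m}>\frac{1-2\eta}{\sqrt{1+\eta}}\,w\ge(1-\varepsilon)w .$$

Thus each block is good with conditional probability at least $1-2\eta$, and Markov's inequality gives $\mathbb P(D\mid H)\ge1/2$. Lemma 2.1, together with (2.3) and (2.5), proves (1.4). $\square$

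**EXAMPLE 2.2.** Let $P$ be uniform on $[0,1]$, let $0<p\le1/2$, and put $h=p^{-1/2}(\mathbf 1_{[0,p/2)}-\mathbf 1_{[p/2,p)})$. Enumerate as $(g_k)_{k\ge1}$ the centered functions that vanish on $[0,p)$ and equal $1$ or $-1$ on each cell of some dyadic partition of $[p,1]$. Let $f_k$ be $h+2^{-k}g_k$ divided by its $L^2(P)$ norm. Since $f_k\to h$ uniformly, the class $\{f_k\}$ has finite bracketing numbers. Moreover,

$$N_m=\sqrt m\Big(|P_m(h)|+\sum_k2^{-k}|P_m(g_k)|\Big)$$

has mean at most $2$. Hence (1.2) holds.

We have $Z_m\le N_m/\sqrt{P_m(h^2)}$ when the denominator is positive. If $mp\ge16$, each of the events $\{N_m>8\}$ and $\{P_m(h^2)<1/2\}$ has probability at most $1/4$. If $mp<16$, then $Z_m\le4/\sqrt p$. The hypothesis of Theorem 1.1 therefore holds for all $n$, with $q=1/2$ and $M=12/\sqrt p$.

If the sample avoids $[0,p)$, some $g_k$ equals $1$ on all of it, and then $\mathcal W_n=1$. Thus, at $x=\sqrt n$,

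$$\mathbb P(Z_n\ge x)\ge(1-p)^n\ge e^{-2pn}=\exp(-288x^2/M^2).$$

This shows that the factor $M^{-2}$ in (1.3) cannot be improved. It also gives $J\le2p$. On the other hand, each $f_k(X)$ is symmetric. Hoeffding's inequality, applied conditionally on the absolute values, gives $\mathbb P(W_n(f_k)\ge w)\le e^{-nw^2/2}$, so $I_{f_k}(w)\ge w^2/2$ by Cramér's theorem. Consequently $J(w)<\inf_kI_{f_k}(w)$ whenever $2\sqrt p<w<1$.

## 3. Moderate deviations.

We apply the scaling inequalities at a sample size $m$ for which $mw^2$ is a large constant. At that size, only fixed quantiles of $Z_m$ are involved.

**PROOF OF THEOREM 1.4(i).** Put $T(x)=\limsup_n\mathbb P(Z_n>x)$, and provisionally define $\beta=\limsup_{x\to\infty}(-x^{-2}\log T(x))$. By Theorem 1.1, $\beta>0$.

Fix $0<b<b'<\beta$, and choose $\varepsilon$ with $(1-\varepsilon)^3b'>b$. There is an $L$ with $L^2\ge C_\varepsilon$ such that

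$$T((1-\varepsilon)L)<e^{-b'(1-\varepsilon)^2L^2},\qquad C_\varepsilon e^{-b'(1-\varepsilon)^3L^2}\le e^{-b(L^2+1)}.$$

Hence there is $m_0$ such that, for $m\ge m_0$,

$$C_\varepsilon\,\mathbb P\big(Z_m>(1-\varepsilon)L\big)^{1-\varepsilon}\le e^{-b(L^2+1)}. \tag{3.1}$$

Let $1/\theta\le x\le\theta\sqrt n$ with $\theta\le1$. Put $w=x/\sqrt n$ and $m=\lceil L^2/w^2\rceil$. Then

$$L^2\le mw^2\le L^2+1,\qquad m\ge L^2/\theta^2,\qquad n/m\ge x^2/(L^2+1).$$

For $\theta$ small enough, $m\ge m_0$ and $n\ge C_\varepsilon m$. Theorem 1.2 and (3.1) now give (1.7). Letting $n\to\infty$ in (1.7) yields $T(x)\le e^{-bx^2}$ for all large $x$. The upper limit defining $\beta$ is therefore a limit.

Next, let $\gamma>1$ and $n_i=\lfloor\gamma^i\rfloor$. By (1.7) and the Borel–Cantelli lemma, almost surely,

$$n_i(\mathcal W^*_{n_i})^2\le(\gamma/b)\log\log n_i$$

for all large $i$. For $n_i\le n\le n_{i+1}$, we have $Z_n^2\le n_{i+1}(\mathcal W^*_{n_i})^2$. Hence $\limsup_nZ_n^2/\log\log n\le\gamma^2/b$. Let $\gamma\downarrow1$ and $b\uparrow\beta$. $\square$

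**PROOF OF THEOREM 1.4(ii).** Only the lower bounds remain, and we may assume that $\beta<\infty$. Let $Z$ be the limit in law. Since $\mathbb P(Z>x)\le T(x)\le\mathbb P(Z\ge x)$, we have $x^{-2}\log\mathbb P(Z>x)\to-\beta$.

Fix $\varepsilon\in(0,1/2)$ with $1/\varepsilon>\beta+\varepsilon$, and let $A$ be given by Theorem 1.3. By (1.8), we can choose $L\ge A$ and $m_0$ such that, for $m\ge m_0$,

$$\mathbb P(Z_m>L)\ge2e^{-(\beta+\varepsilon)L^2},\qquad R_m(AL)\le L^2/A .$$

Theorem 1.3 provides $u_m\in\mathcal U$ with

$$\mathbb P\big(S_m(\psi(u_m))\ge(1-\varepsilon)L^2\big)\ge p_0:=e^{-(\beta+2\varepsilon)L^2}. \tag{3.2}$$

Say that a block of length $m$ *succeeds* if it satisfies the inequality inside this probability. By tightness, choose $B$ with $\sup_n\mathbb P(Z_n^2>B)\le p_0/2$. Applying (1.5) to the last $m-r$ observations of a block, we deduce from (3.2) that

$$\mathbb P\big(S_r(\psi(u_m))\ge-B\big)\ge p_0/2,\qquad 0\le r<m. \tag{3.3}$$

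Take $m=\lfloor(1-2\varepsilon)L^2n/x_n^2\rfloor$ and write $n=km+r$ with $0\le r<m$. Then $m\to\infty$ and $k\sim x_n^2/((1-2\varepsilon)L^2)$. By (1.5), (3.2), (3.3) and independence,

$$\mathbb P\big(Z_n^2\ge k(1-\varepsilon)L^2-B\big)\ge p_0^{k+1}/2 .$$

The threshold on the left eventually exceeds $x_n^2$. Thus

$$\liminf_n\frac1{x_n^2}\log\mathbb P(Z_n>x_n)\ge-\frac{\beta+2\varepsilon}{1-2\varepsilon},$$

and letting $\varepsilon\downarrow0$ proves the first equality in (1.9).

For the second, let $k_i=\lfloor\log i/|\log p_0|\rfloor$ and choose $i_0$ with $k_{i_0}\ge1$. Set $n_{i_0-1}=m_0$ and $n_i=(k_i+1)n_{i-1}$ for $i\ge i_0$. Then $\log\log n_i\sim\log i$. Divide the first $n_i$ observations into $k_i+1$ blocks of length $n_{i-1}$. Let $H_i$ be the event that the first block succeeds, and $G_i$ the event that all of them do. We have $\mathbb P(H_i)\ge p_0$ and

$$\mathbb P(G_i\mid X_1,\dots,X_{n_{i-1}})\ge\mathbf 1_{H_i}\,p_0^{k_i}\ge\mathbf 1_{H_i}/i .$$

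The series $\sum_i\mathbf 1_{H_i}/i$ diverges with probability at least $p_0$. Otherwise it would be bounded by a constant on some event $\Omega_0$ of probability greater than $1-p_0$, whereas $\sum_i\mathbb P(H_i\cap\Omega_0)/i=\infty$.

By the conditional Borel–Cantelli lemma, $G_i$ occurs infinitely often with positive probability. On $G_i$,

$$Z_{n_i}^2\ge(k_i+1)(1-\varepsilon)L^2\ge\frac{1-\varepsilon}{\beta+2\varepsilon}\log i .$$

The Hewitt–Savage law shows that $\limsup_nZ_n^2/\log\log n$ is almost surely constant. Letting $\varepsilon\downarrow0$ completes the proof. $\square$

The corollary requires the next lemma, which is proved in Appendix B.

**LEMMA 3.1.** *Condition (1.8) holds, for any $P$, if $\mathcal F$ lies in a finite-dimensional vector space. In case* (d) *of Corollary 1.5, $Z_n$ converges in law and (1.8) holds.*

**PROOF OF COROLLARY 1.5.** Cases (c) and (d) follow from Lemma 3.1 and Theorem 1.4.

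In cases (a) and (b), each $\sqrt nW_n(f)$ is asymptotically standard normal. Case (c), applied to a single function, gives the lower bounds in (1.9) with $1/2$ in place of $\beta$. It also gives $\beta\le1/2$. By Theorem 1.4(i), it remains to prove tightness and $\beta\ge1/2$.

In case (a), $Z_n$ converges in law to the positive part of the supremum of the Gaussian process, and Gaussian concentration gives $\beta\ge1/2$. For a centered and normalized Donsker class, $\sup_f|P_n(f^2)-1|\to0$ in probability [22, Lemma 2.10.14], so (a) applies.

In case (b), the brackets provide an envelope $F\in L^2(P)$ and imply that $\sup_f|P_n(f^2)-1|\to0$. For $\eta>0$,

$$\mathbb E\sup_f\big|\sqrt n(P_n-P)(f\mathbf 1_{F>\eta\sqrt n})\big|\le2\sqrt n\,P(F\mathbf 1_{F>\eta\sqrt n})\longrightarrow0 .$$

Apply Bousquet's inequality (A.1) to the centered versions of $n^{-1/2}f\mathbf 1_{F\le\eta\sqrt n}$, with $b=2\eta$ and $v=1$. Letting $n\to\infty$ and then $\eta\to0$ gives $T(E+x)\le e^{-x^2/2}$ for $x>0$, as required. $\square$

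**EXAMPLE 3.2.** Let $P$ be uniform on $[0,1]$ and put $\ell(s)=\lceil\sqrt{\log(1/s)}\,\rceil$. Consider the functions $\mathbf 1_S-\ell(s)\mathbf 1_{[0,s]}$, where $0<s<1/2$ and $S\subset(s,2s]$ has at most $\ell(s)$ points. This class is uncountable, but $Z_n$ is measurable, since almost surely

$$Z_n^2=\sup_{s<\min(1/2,X_1,\dots,X_n)}\min\big(\ell(s),\#\{i\le n:X_i\le2s\}\big).$$

Thus $Z_n^2$ converges in law to $\#\{i:\Gamma_i<2\Gamma_1\}$, where $(\Gamma_i)$ are the arrival times of a Poisson process. This variable exceeds an integer $k$ with probability $2^{-k}$, so $\beta=\log2$. However, $\mathbb P(Z_n^2>y)\le2ne^{-(y-1)^2}$ for $y\ge1$. For $x_n^2=\log n$, the first limit in (1.9) is therefore $-\infty$.

## 4. Large deviations.

The scaling inequality gives the existence of the rate at its continuity points. To exclude jumps, we show that deleting a small fraction of the observations increases a self-normalized sum by a definite amount.

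For a finite vector $a$, let $\bar a$ be the mean of its coordinates and put $\cos(a)=(\bar a)_+/(\overline{a^2})^{1/2}$. The following lemma is proved in Appendix C.

**LEMMA 4.1.** *Let $a\in\mathbb R^n$ with $\cos(a)>0$, and put $s=1-\cos(a)^2$. If $0<\eta\le l/n\le1/2$, one can delete $l$ coordinates of $a$ so that the remaining vector $a'$ satisfies*

$$\cos(a')^2\ge\cos(a)^2+\eta^2s^2(1-\sqrt s)^2/100 .$$

**PROOF OF THEOREM 1.6.** Let $\underline J(w)$ and $\overline J(w)$ be the lower and upper limits of $-n^{-1}\log\mathbb P(\mathcal W_n>w)$. Both are nondecreasing in $w$. In (1.4), let first $n$ and then $m$ tend to infinity. This gives $\underline J(w)\ge(1-\varepsilon)\overline J((1-\varepsilon)w)$, and hence

$$\underline J(w)\ge\overline J(w')\qquad\text{for }0<w'<w. \tag{4.1}$$

Fix $w\in(0,1)$ and $\eta\in(0,1/2)$, and put $l=\lceil\eta n\rceil$. The gain in Lemma 4.1 is a nonnegative continuous function of $\cos(a)$, and it is positive at $w$. There is therefore $c>0$ such that, for large $n$, the inequality $\cos(a)>w-c$ implies $\cos(a')>w+c$. A union bound over the deleted set gives

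$$\mathbb P(\mathcal W_n>w-c)\le\binom nl\,\mathbb P(\mathcal W_{n-l}>w+c).$$

Consequently,

$$\underline J(w-)\ge(1-\eta)\underline J(w+)+\eta\log\eta+(1-\eta)\log(1-\eta).$$

Letting $\eta\downarrow0$ shows that $\underline J$ is continuous. By (4.1), $\overline J=\underline J$ on $(0,1)$. Continuity also allows $>$ to be replaced by $\ge$. This proves the first assertion.

Put $\mathcal I=\inf_fI_f$. The Cramér–Chernoff theorem [6, Section 2.2] states that, for any $u$ and $z$,

$$\frac1n\log\mathbb P\big(P_n(\psi(u))\ge z\big)\le-\sup_{\lambda\ge0}\big\{\lambda z-\log Pe^{\lambda\psi(u)}\big\},$$

with equality in the limit. With (1.5), this gives $J\le\mathcal I$.

If $R_n(\infty)=o(n)$, Theorem 1.3 applies at $x=w\sqrt n$ for all large $n$. It yields

$$J(w)\ge\min\big\{\mathcal I(w\sqrt{1-\varepsilon})-\varepsilon,\ w^2/\varepsilon\big\}.$$

Hence $J(w)\ge\mathcal I(w')$ whenever $w'<w$. The continuity of $J$ gives $J\ge\mathcal I$. $\square$

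We finally check the example mentioned after Theorem 1.6. Suppose that every $f$ is a monotone or convex function of the same real statistic, and order the sample according to that statistic. Each sequence $\chi(u(X_i))$ then has total variation at most $4$. Summation by parts and Doob's inequality give $R_n(\infty)\le10\sqrt n$.

## APPENDIX A

This appendix proves Theorem 1.3. We use three standard results. For a class $\mathcal G$, write $\Delta(\mathcal G)=\sup_{g\in\mathcal G}|S_n(g)-nPg|$. By continuity in the scale parameter $t$, all suprema below reduce to countable ones.

*Symmetrization and contraction* [14, Lemma 6.3 and Theorem 4.12]. We have $\mathbb E\Delta(\mathcal G)\le2\mathbb E\sup_g|\sum_ie_ig(X_i)|$. If $T\subset\mathbb R^n$ is bounded and the $\varphi_i$ are 1-Lipschitz with $\varphi_i(0)=0$, then, for $r\ge1$,

$$\mathbb E\sup_{t\in T}\Big|\sum_ie_i\varphi_i(t_i)\Big|^r\le2^r\,\mathbb E\sup_{t\in T}\Big|\sum_ie_it_i\Big|^r .$$

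*Sudakov minoration for signs* [21, Section 5.3]. There is a universal $c_0>0$ such that, if $T\subset[-1,1]^n$ consists of $N$ points at mutual Euclidean distance at least $s$, then

$$\mathbb E\max_{t\in T}\Big|\sum_ie_it_i\Big|\ge c_0\min\big(s\sqrt{\log N},s^2\big).$$

*Bousquet's form of Talagrand's inequality* [3]. Let $\mathcal G$ be a countable class of centered functions with $|g|\le b$ and $nPg^2\le v$. Put $D=\sup_gS_n(g)$, $V=v+2b\,\mathbb ED$ and $\Theta(s)=(1+s)\log(1+s)-s$. Then, for $t>0$,

$$\mathbb P(D\ge\mathbb ED+t)\le\exp\Big(-\frac V{b^2}\Theta\Big(\frac{bt}V\Big)\Big)\le\exp\Big(-\frac t{2b}\log\Big(1+\frac{bt}V\Big)\Big). \tag{A.1}$$

**PROOF OF THEOREM 1.3.** Put $y=x^2$. Since $Z_n^2\le n$, we may assume that $y<n$. Set $a=140/\varepsilon$ and $\kappa=e^{-6/\varepsilon}/4$. Choose $K\ge17/\varepsilon$, and then $\tau\in(0,1/(2K^3)]$, such that

$$\frac{3\log K}{K^2}+\frac a{\kappa K}\le\frac\varepsilon2,\qquad \log\Big(1+\frac1{12K^3\tau}\Big)\ge\frac{32K^3}\varepsilon. \tag{A.2}$$

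Finally, choose $\delta>0$ with $\delta\le\tau/128$, $\delta<c_0\tau/4$ and $8\delta^2/(c_0^2\tau)\le\varepsilon/4$. With $A=\max(\sqrt a,\sqrt K,1/\delta)$, the hypotheses imply

$$y\ge K,\qquad R:=R_n(\sqrt{ay})\le\delta y .$$

Let $\mathcal H=\{\chi(u):u\in\mathcal U,\ nP(\chi(u)^2)\le ay\}$. The function $\varphi(s)=\psi(Ks)/(4K^2)$ is 1-Lipschitz on $[-1,1]$. With $h,h'$ ranging over $\mathcal H$, symmetrization and contraction give

$$\mathbb E\Delta(\{h^2\})\le8R,\qquad \mathbb E\Delta(\{(h-h')^2\})\le32R,\qquad \mathbb E\Delta(\{\varphi(h)-\varphi(h')\})\le8R. \tag{A.3}$$

*Step 1: a finite net.* Take $N$ elements of $\mathcal H$ such that $nP(h-h')^2>\tau y$ for each pair. By (A.3), with probability at least $1/2$ all these pairs satisfy $S_n((h-h')^2)\ge\tau y-64R\ge\tau y/2$. Sudakov minoration then gives

$$\delta y\ge\frac{c_0}2\min\Big(\sqrt{\tfrac12\tau y\log N},\ \tfrac12\tau y\Big).$$

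By the choice of $\delta$, this implies $\log N\le\varepsilon y/4$. A maximal such family therefore partitions $\mathcal H$ into at most $e^{\varepsilon y/4}$ cells, in each of which $nP(h-h')^2\le4\tau y$.

In each cell, choose a representative $h_0$ for which $nP\psi(Kh_0)$ is within $1$ of its supremum over the cell. This choice is needed because the diameter of a cell does not control the means at scale $y$.

*Step 2: two exceptional events.* Let $\Delta_1=\Delta(\{h^2:h\in\mathcal H\})$. Use (A.1) with $b=1$, $v=ay$, $V\le2ay$ and $t=ay/4$. We get

$$\mathbb P(\Delta_1\ge ay/2)\le\exp\Big(-\frac{ay}8\log\frac98\Big)\le e^{-2y/\varepsilon}. \tag{A.4}$$

Let $\Delta_2=\Delta(\mathcal G)$, where $\mathcal G$ consists of the functions $(h-h')^2$ and $\varphi(h)-\varphi(h')$ with $h,h'\in\mathcal H$ and $nP(h-h')^2\le4\tau y$. Then $\mathbb E\Delta_2\le40R\le\tau y$. Use (A.1) with $b=4$, $v=16\tau y$, $V\le24\tau y$ and $t=y/(2K^3)$. By (A.2),

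$$\mathbb P(\Delta_2\ge y/K^3)\le e^{-2y/\varepsilon}. \tag{A.5}$$

*Step 3: reduction to the net.* Suppose that $Z_n>x$, $\Delta_1<ay/2$ and $\Delta_2<y/K^3$. Some $u\in\mathcal U$ satisfies $S_n(u^2)=y$ and $S_n(u)>y$. Put $h=\chi(u/K)$. Truncation at $\pm K$ does not decrease $\psi$, so

$$S_n(\psi(Kh))>y,\qquad S_n(h^2)\le y/K^2 .$$

We claim that $h\in\mathcal H$. Otherwise, by continuity, there is $s\in(0,1)$ for which $h'=\chi(su/K)$ satisfies $nP(h'^2)=ay$. Since $S_n(h'^2)\le y$, this contradicts $\Delta_1<ay/2$.

Let $h_0$ be the representative of the cell containing $h$. Then

$$S_n(\psi(Kh_0))\ge y-4K^2\Delta_2-1\ge(1-5/K)y,$$

$$S_n(h_0^2)\le2y/K^2+2(4\tau y+\Delta_2)\le3y/K^2 .$$

Write $h_0=\chi(u_0/K)$ with $u_0\in\mathcal U$, and let $N_0=\#\{i\le n:|u_0(X_i)|\ge K\}$. We have shown that the event

$$E(u_0)=\big\{S_n(\psi(Kh_0))\ge(1-5/K)y,\ N_0\le3y/K^2\big\}$$

occurs. By (A.4), (A.5) and a union bound, one of the nonrandom representatives satisfies

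$$\mathbb P(Z_n>x)\le2e^{-2y/\varepsilon}+e^{\varepsilon y/4}\,\mathbb P(E(u_0)). \tag{A.6}$$

*Step 4: removal of the truncation.* Let $p=P(|u_0|\ge K)$, so that $np\le ay$. If $1-p\le\kappa$, then

$$\mathbb P(E(u_0))\le\mathbb P(N_0\le n/2)\le2^n\kappa^{n/2}\le e^{-3y/\varepsilon}. \tag{A.7}$$

Suppose now that $1-p>\kappa$. Let $Y_1,\dots,Y_n$ be independent, each distributed as $\psi(u_0(X))$ given $|u_0(X)|<K$. Put $r=\mathbb P(\sum_iY_i\ge(1-\varepsilon)y)$.

A truncated observation contributes at most $2K-K^2$ to $S_n(\psi(Kh_0))$, whereas $Y_i\ge-2K-K^2$. Replacing $l\le3y/K^2$ truncated contributions by independent copies of $Y_1$ thus lowers the sum by at most $4Kl\le12y/K$. Since $17/K\le\varepsilon$,

$$\mathbb P(E(u_0),N_0=l)\le\binom nlp^l(1-p)^{n-l}r .$$

Restricting to $\{N_0=0\}$ also shows that

$$Q:=\mathbb P\big(S_n(\psi(u_0))\ge(1-\varepsilon)y\big)\ge(1-p)^nr .$$

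With $\lambda=np/(1-p)\le ay/\kappa$, we deduce from (A.2) that

$$\mathbb P(E(u_0))\le Q\sum_{l\le3y/K^2}\frac{\lambda^l}{l!}\le Q\,K^{3y/K^2}e^{\lambda/K}\le Q\,e^{\varepsilon y/2}. \tag{A.8}$$

In both cases, (A.6)–(A.8) give $\mathbb P(Z_n>x)\le3e^{-2y/\varepsilon}+e^{\varepsilon y}Q$. Since $y\ge17$, this implies (1.6). $\square$

## APPENDIX B

**PROOF OF LEMMA 3.1.** *Finite-dimensional classes.* Suppose that $\mathcal F$ lies in a space of dimension $d$. Take a finite subset of $\{u\in\mathcal U:nP(\chi(u)^2)\le x^2\}$. In this subset, choose a basis $u_1,\dots,u_r$ of its span with maximal absolute determinant. By Cramer's rule, each member has coefficients in $[-1,1]$ in this basis. Hence

$$|\chi(u)|\le F:=\sum_{j\le r}|\chi(u_j)|,\qquad nPF^2\le d^2x^2 .$$

The functions $\chi(u)$ form a VC-subgraph class whose index is bounded in terms of $d$ [22, Section 2.6]. The entropy bound for such classes [22, Section 2.14] shows that the Rademacher average of our finite subset is at most $C_d\sqrt{nPF^2}$. By monotone convergence, $R_n(x)\le dC_dx$, which proves (1.8).

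*Case* (d): *convergence in law.* The scalar theory of domains of attraction shows that $(b_n)$ is regularly varying with index $1/\alpha$, for some $\alpha\in(0,2]$. Put $T_n=b_n^{-1}\sum_{i\le n}e_iX_i$. Conditioning on the signs shows that $T_n$ converges in law to $2^{-1/\alpha}(Y-Y')$, where $Y'$ is an independent copy of $Y$. In particular, $(T_n)$ is tight.

Let $\mathcal K$ be a closed ball of the dual containing $\mathcal F$, and let $d$ metrize its weak\* topology. The seminorms

$$q_\delta(z)=\sup\{|g(z)-g'(z)|:g,g'\in\mathcal K,\ d(g,g')\le\delta\}$$

decrease to zero as $\delta\downarrow0$, uniformly on compact sets. Put $V_n(g)=b_n^{-1}S_n(g^2)^{1/2}$. The Paley–Zygmund inequality, applied to the signs, gives

$$\mathbb P\Big(\sup_{d(g,g')\le\delta}V_n(g-g')>2\eta\Big)\le6\,\mathbb P\big(q_\delta(T_n)>\eta\big).$$

The processes $(S_n(f)/b_n,V_n(f))_{f\in\mathcal F}$ are therefore asymptotically equicontinuous. Their finite-dimensional laws converge. Indeed, by the convergence criterion for infinitesimal arrays [12, Chapter 15], convergent row sums of i.i.d. vectors converge jointly with the sums of squares of their coordinates. Thus the processes converge in $C(\mathcal F)^2$ to a limit $(f(Y),V(f))_{f\in\mathcal F}$.

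We check that $\inf_fV(f)>0$ almost surely. No $V(f)$ vanishes almost surely, since otherwise $f(T_n)\to0$ in probability and $f(Y)$ would be constant. By compactness, $\mathcal F$ is covered by finitely many open sets $O$ with $\mathbb P(\inf_OV>0)>0$. Splitting the sample shows that $k^{2/\alpha}V^2$ is distributed as a sum of $k$ independent copies of $V^2$. The probability that this sum has a positive infimum tends to $1$ as $k\to\infty$, which proves the claim. The continuous mapping theorem now gives the convergence in law of $Z_n$.

*Case* (d): *condition* (1.8). Choose $c\in(0,1]$ such that $\mathbb P(\inf_fV_m(f)>c)\ge1/2$ for large $m$. If $t\ge1/(cb_m)$, then $S_m(\chi(tf)^2)\ge1$ on this event, so $mP(\chi(tf)^2)\ge1/2$.

Fix $x\ge1$, and put $m=\lfloor n/(3x^2)\rfloor$ and $k=\lceil4x^2\rceil$. For large $n$ we have $n\le km$. Moreover, each $u$ in the definition of $R_n(x)$ satisfies $mP(\chi(u)^2)\le1/3$. It is thus of the form $g/b_m$ with $g\in\mathcal K$, where we now take $\mathcal K$ of radius $c^{-1}\sup_{\mathcal F}\|f\|$.

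Let $\eta>0$. By Lévy's inequality and the tightness of $(T_m)$, there is $H$ such that $m\mathbb P(\|X\|>Hb_m)\le\eta$ for all $m$. Put

$$X_i'=b_m^{-1}X_i\mathbf 1_{\|X_i\|\le Hb_m},\qquad T_m'=\sum_{i\le m}e_iX_i' .$$

By symmetry, $\mathbb P(q(T_m')>s)\le2\mathbb P(q(T_m)>s)$ for every continuous seminorm $q$. The Hoffmann-Jørgensen inequality [14, Proposition 6.8] gives $\sup_m\mathbb E\|T_m'\|^2<\infty$. We can therefore choose $\delta$ with $\sup_m\mathbb Eq_\delta(T_m')\le\eta$.

Let $g_1,\dots,g_N$ be a $\delta$-net of $\mathcal K$. By contraction, the variables

$$D_j=\sup_{d(g,g_j)\le\delta}\Big|\sum_{i\le m}e_i\big(\chi(g(X_i'))-\chi(g_j(X_i'))\big)\Big|$$

have mean at most $2\eta$, and their second moments are bounded uniformly in $m$. The second moments of $\sum_{i\le m}e_i\chi(g_j(X_i'))$ are also uniformly bounded.

Enlarge the sample to size $km$, which can only increase the Rademacher average, and split it into $k$ blocks. The truncation contributes at most $k\eta$. The maximum over $j$ of the sums of the $k$ copies of $D_j$ has mean at most $2k\eta+O(\sqrt k)$. The centers $g_j$ contribute $O(\sqrt k)$. Consequently,

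$$\limsup_nR_n(x)\le3k\eta+C_\eta\sqrt k,$$

with $C_\eta$ independent of $x$. Divide by $x^2$, let $x\to\infty$, and then let $\eta\downarrow0$. $\square$

## APPENDIX C

**PROOF OF LEMMA 4.1.** For $z\in\mathbb R^n$, put $d(z)=n^{-1}\sum_i|z_i-\bar z|$. Let $\Phi(j)$ be the sum of the $j$ largest numbers $(z_i-\bar z)/n$. The function $\Phi$ is concave, vanishes at $0$ and $n$, and has maximum $d(z)/2$. Hence $\Phi(l)\ge\eta d(z)/2$. Deleting the $l$ largest coordinates of $z$ therefore lowers its mean by at least $\eta d(z)/2$.

Let $u$ be the positive multiple of $a$ for which $\bar u=\overline{u^2}=1-s$, and put $r=1-u$. Then $\bar r=\overline{r^2}=s$. For each $i$,

$$\kappa:=s(1-\sqrt s)\le\sqrt s\,\big|\sqrt s-|r_i|\big|+\sqrt s\,\big||r_i|-s\big|\le|r_i^2-s|+|r_i-s| .$$

Writing $z^{(t)}=(1-tu)^2$ and averaging over $i$, we obtain $\kappa\le d(z^{(1)})+d(u)$.

Now take $\tau=\eta\kappa/10$ and $t=1+\tau\le2$. The identity

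$$z^{(t)}-t^2z^{(1)}=1-t^2+2t\tau u$$

gives $2\tau d(u)\le d(z^{(t)})+2d(z^{(1)})$. Thus $2\tau\kappa\le d(z^{(t)})+4d(z^{(1)})$, and one of the two vectors, call it $z$, satisfies $d(z)\ge2\tau\kappa/5$. Both vectors have mean at most $s+\tau^2$.

Delete the coordinates at which $z$ takes its $l$ largest values. Since $1-\cos(a')^2=\inf_{\lambda>0}\overline{(1-\lambda a')^2}$, we conclude that

$$1-\cos(a')^2\le s+\tau^2-\frac{\eta\tau\kappa}5=s-\frac{\eta^2\kappa^2}{100}.\qquad\square$$
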